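# Choosing the Winner by Choosing the Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Consensus Under a Deadline protocol of Bannikova et al., myopic voters revise their ballots, one randomly chosen volunteer per round, to reach a majority threshold before time runs out. We fix the preferences and ask how the winner can depend on the deadline. With lazy voters and $m$ candidates, the feasible deadlines produce at most $m$ different lotteries. With proactive voters, the dependence can be anything that is efficiently computable. For every randomized circuit with $k$ input bits we construct a profile in which the winner under the $j$-th of $2^k$ equally spaced deadlines is distributed, up to error $\varepsilon$, as the output of the circuit on input $j$. The number of voters is polynomial in $2^k$, the circuit size and $1/\varepsilon$. An efficient sampler gives the converse. We also give profiles with $8^m\,\mathrm{poly}(m)$ proactive voters in which the likely winner changes at least $2^{m-3}$ times as the deadline grows. When voter multiplicities are written in binary, deciding whether some deadline in a given interval makes a given candidate likely to win is in promise-BPP for lazy voters and promise-MA-complete for proactive voters.

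## 1 Introduction

We study the power of the person who sets the deadline of an iterative election. Our setting is *Consensus Under a Deadline* (CUD), introduced by Bannikova, Dery, Obraztsova, Rabinovich and Rosenschein (2021). Voters start at their favourite candidates. In each round, one voter who wants to change her ballot is picked at random and allowed to do so. A candidate drops out when the remaining rounds no longer suffice to bring it to the required majority.

Two behaviours are considered. A *lazy* voter moves only if this improves the best outcome still open to her. A *proactive* voter also moves to add a vote to that outcome.

### 1.1 Motivation

Suppose that the chair of a large association knows the members' preferences. She cannot alter the candidates, the electorate or the threshold. She only announces when voting closes. How much can she achieve?

One would expect very little. A later deadline lets weaker candidates into the race, but that happens at most $m$ times. Beyond this, extra time seems only to let the supporters of hopeless candidates finish moving to their next choices.

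One would also expect the voter type not to matter. The theorems of Bannikova et al. hold for both types, and their simulations found the same convergence times and the same additive price of anarchy for both.

We show that the chair's options are indeed this limited when voters are lazy. When they are proactive, each elimination redirects the flow of votes and so shifts the times of later eliminations. These shifts can carry out an arbitrary computation, with the deadline as its input.

### 1.2 Contributions

- With lazy voters, the deadline matters only through the initial set of possible winners (Theorem 1).
- With proactive voters and a suitable profile, the likely winner alternates $2^{m-3}$ times between the Condorcet winner and the Plurality winner (Theorem 2).
- In large enough proactive electorates, the protocol approximately implements any randomized circuit applied to the deadline (Theorem 3). It can do no more than such circuits, since its outcome can be approximately sampled in time polynomial in a succinct description of the profile (Theorem 4).
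- For succinctly described profiles, control by choice of deadline is in promise-BPP for lazy voters and promise-MA-complete for proactive voters (Theorem 5).

## 2 Related Work

### 2.1 Iterative voting and deadlines

Iterative plurality voting goes back to Meir et al. (2010). Rabinovich et al. (2015) showed that recognizing its reachable equilibria is NP-complete. Their question concerns the existence of a sequence of moves. In ours the movers are random, and the chair chooses one number in advance. Airiau and Endriss (2009) considered a bound on the number of proposals in iterated majority voting.

The closest work is Bannikova et al. (2021). They determine which deadlines avoid the default outcome, show that a candidate with an initial strict majority then wins, and bound the additive price of anarchy in terms of the deadline. We know of no earlier study of the possible maps from deadlines to winners.

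### 2.2 Control

The computational study of a chair's power began with Bartholdi, Tovey and Trick (1992). The nearest analogue of our question is due to Tomlinson, Ugander and Kleinberg (2023). They show that, as the ballot length in instant runoff varies, every sequence of winners obeying a simple feasibility condition can occur. Their parameter has $m-1$ relevant values. Ours can have exponentially many.

Fitzsimmons and Hemaspaandra (2019) study elections given as distinct rankings with binary counts. They report finding no natural polynomial-time election problem that becomes hard in this representation. Theorem 5 exhibits such a jump among randomized promise problems.

### 2.3 Computing with event times

Encoding numbers as event times is standard for spiking neural networks (Maass 1997), and Stanojevic et al. (2023) use it to simulate rectified linear networks exactly. Producing exponentially many oscillations by repeated folding is familiar from Montúfar et al. (2014) and Telgarsky (2016). We borrow both ideas. The new difficulty is that all candidates share one noisy vote per round, so signals must be amplified without letting errors accumulate.

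## 3 Model

There are $n$ voters with strict rankings of $m\ge2$ candidates, and a default outcome that everyone ranks last. There is an integer threshold $\sigma\in(n/2,n]$ and a deadline of $\tau\ge0$ rounds. Initially everyone votes for her first choice.

When $t$ rounds remain, call $h=\sigma-t$ the *bar*. If candidate $c$ has $s_c$ votes, its *life* is
$$\ell_c=s_c-h+1 .$$
It is *alive* if $\ell_c\ge1$ and *dead* otherwise. The alive candidates are the possible winners of Bannikova et al. An alive candidate is *critical* if $\ell_c=1$ and *safe* if $\ell_c\ge2$. A voter whose ballot is dead is *free*.

A deadline is *feasible* if some candidate is alive at the start. Otherwise the default is chosen. The game stops when exactly one candidate is alive, and that candidate wins.

In each round, every voter evaluates each ballot by the state that would result in the next round if she alone cast it.

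- A **lazy** voter cares only about her favourite alive candidate in that state, or the default if there is none.
- A **proactive** voter cares first about that candidate and then about its score.

As in the proofs and examples of Bannikova et al., a voter *volunteers* only if her best ballot is strictly better than her current one. One volunteer, chosen uniformly at random, casts her best ballot, and the candidate she moves to is the *recipient*. If nobody volunteers, the round is idle. All voters have the same type.

For a fixed profile and threshold, $\Pi(\tau)$ denotes the distribution of the winner.

**Example 1.** Let $n=\sigma=11$. Five voters rank $a\succ b\succ c$, four rank $b\succ a\succ c$, and two rank $c\succ b\succ a$. The probability that $b$ wins is:

| | $\tau=6$ | $\tau=7$ | $\tau=8$ |
|---|---|---|---|
| lazy | $0$ | $6/11$ | $6/11$ |
| proactive | $0$ | $2/11$ | $1$ |

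For $\tau=6$ only $a$ is alive. For $\tau=7$, $b$ is critical and the two free voters volunteer to save it. If one of them is picked, both $a$ and $b$ are critical in the next round, and six of the eleven volunteers move to $b$. With proactive voters, the four supporters of $b$ also volunteer in the first round, so $b$ survives it only with probability $1/3$.

For $\tau=8$, lazy voters let the extra round pass. Proactive free voters move at once and put $b$ ahead.

### 3.1 Control by choice of deadline

A profile is in *high-multiplicity form* if it lists the distinct rankings with their counts in binary.

**Definition 1 (Deadline Control).** The input is a profile, a threshold, a candidate $f$, and an interval of deadlines with binary endpoints. In a yes-instance, some deadline in the interval makes $f$ win with probability at least $2/3$. In a no-instance, every deadline in the interval makes $f$ win with probability at most $1/3$.

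Promise-MA consists of the promise problems whose yes-instances have polynomial-length witnesses that can be verified in randomized polynomial time with bounded error. It contains NP.

## 4 Theoretical Features of the Deadline

All proofs are in the appendix. We start with a description of a single round, which is essentially contained in Lemmas 1–3 of Bannikova et al.

**Lemma 1.** *In every round the following hold.*

1. *A voter whose ballot is alive is voting for her favourite alive candidate. If it is safe, she does not volunteer.*
2. *Consider a voter whose ballot is dead or critical, and let $y$ be her favourite alive candidate other than that ballot. If she is proactive, she volunteers to move to $y$. If she is lazy, she does so when $y$ is critical, and otherwise does not volunteer.*
3. *The recipient keeps its life. Every other safe candidate loses one unit of life, and every other critical candidate dies. Dead candidates stay dead, and some candidate stays alive.*

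This settles the lazy case.

**Theorem 1.** *With lazy voters, feasible deadlines with the same initial set of alive candidates give the same lottery. Hence the feasible deadlines split into at most $m$ intervals on which $\Pi$ is constant.*

### 4.1 Reversals

With proactive voters, a candidate's life runs down more slowly while free voters are moving to it. We quantify this for electorates in which the lower preferences of free voters have an almost constant distribution.

**Definition 2.** Fix a moment of the game. Let $X$ be the set of alive candidates and $\mu$ a distribution on rankings of $X$. A *bloc* is a set of voters such that:

- their ballots are all dead (a *free bloc*) or all equal;
- they can be labelled by rankings, in exactly the proportions $\mu$, so that each orders the members of $X$ other than her ballot as her label does.

The state is *$(\mu,H,E)$-regular* if the bar is at least $H$ and the electorate is obtained from a disjoint union of blocs, including a free bloc of size at least $H$, by adding, deleting or changing the ballots of at most $E$ voters.

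Measure time from this moment in units of $N$ rounds. Let $T_c$ be the time at which $c$ dies, or $\infty$ if it never does. Let $\ell_c(u)$ be its life at time $u$ divided by $N$, interpolated linearly, with $\ell_c(T_c)=0$.

The *arrival time* $A_\rho(c)$ of a ranking $\rho$ at $c$ is the largest $T_d$ over the candidates $d$ preceding $c$ in $\rho$, or $0$ if there are none. Put
$$L_c(u)=\ell_c(0)-u+\sum_\rho\mu(\rho)\,\bigl(u-A_\rho(c)\bigr)^+ ,\tag{1}$$
where $x^+=\max(x,0)$.

**Lemma 2.** *Suppose that voters are proactive and the state is $(\mu,H,E)$-regular. Let $\gamma>0$ and let $R$ be a positive integer. Except with probability at most*
$$\frac{m}{\gamma N}\left(\sqrt R+\frac{R(E+R)}H+\frac{mn}H\right),\tag{2}$$
*we have $|\ell_c(u)-L_c(u)|\le\gamma$ for all $c\in X$ and all $u\le\min(T_c,R/N)$ up to the end of the game.*

*On this event, suppose that the game is still running at time $u_1\le R/N$, and that on $[0,u_1]$ the function $L_c$ has slope at most $-\kappa<0$ and a zero $u^*\le u_1-\gamma/\kappa$. Then $|T_c-u^*|\le\gamma/\kappa$.*

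Suppose that half of the free voters arrive at time $y$ at a candidate that would otherwise die at time $\lambda$. By (1), they leave it at about time $\lambda+|y-\lambda|$. Thus one candidate folds the time axis, and a chain of candidates folds it repeatedly.

**Theorem 2.** *For every $m\ge3$ and $\varepsilon\in(0,1)$ there is a profile with $m$ candidates, $n=O(8^m m^{10}/\varepsilon^3)$ voters, a Condorcet winner $a$ and a Plurality winner $b$, with the following property. For every threshold there are equally spaced deadlines $\tau_0<\dots<\tau_{2^{m-3}}$ such that, with proactive voters and deadline $\tau_j$, with probability at least $1-\varepsilon$ the winner is $a$ if $j$ is odd and $b$ if $j$ is even.*

For fixed $\varepsilon<1/2$ this gives $n^{1/3-o(1)}$ reversals with $O(\log n)$ candidates. The upper half of these deadlines all have the same initial set of alive candidates, so with lazy voters they all give the same lottery.

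### 4.2 Arbitrary dependence on the deadline

A *randomized circuit* $\Gamma$ has $k$ input bits, read as an integer $j$, and $r\ge1$ uniformly random bits. It consists of NAND gates. Its outputs are indexed by a set $F$ of $q\ge2$ *finalists*, and exactly one output is always $1$. It thus defines a lottery $\Gamma(j)$ on $F$. Its size $S$ counts all input bits, random bits, gates and outputs.

**Theorem 3.** *For every such circuit and every $\varepsilon\in(0,1)$ there are positive integers $h_0,\Delta$ and a profile with*
$$O\bigl(S(k+\log(S/\varepsilon))\bigr)\ \text{candidates, including }F,\qquad \mathrm{poly}(2^k,S,1/\varepsilon)\ \text{voters},$$
*such that, with proactive voters and any threshold $\sigma$,*
$$d_{\mathrm{TV}}\bigl(\Pi(\sigma-h_0+j\Delta),\,\Gamma(j)\bigr)\le\varepsilon\qquad(0\le j<2^k).$$
*The integers and the high-multiplicity form of the profile are computable in time $\mathrm{poly}(S,\log(1/\varepsilon))$.*

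In particular, every finite sequence of winners occurs, each with high probability, along equally spaced deadlines in a profile of size polynomial in the length of the sequence.

The proof simulates piecewise linear programs. A *program* has registers $y_1,\dots,y_K$. The first $p$ are inputs, where $p\ge2$ is even. The others are *gates*
$$y_j=\Bigl(\beta_j+\sum_{i<j}\alpha_{ij}y_i\Bigr)^+$$
with integer coefficients. Each finalist $f$ has its own output gate $o(f)$.

A *$\delta$-run on $\xi\in\mathbb R^p$* assigns the registers in order. Each input $y_j$ is within $\delta$ of $\xi_j$, and each gate is within $\delta$ of its formula evaluated at the values already assigned. The run *selects* $f$ if $y_{o(f)}$ is at least $1/2$ below all other outputs, and those are within $6\delta$ of one another.

**Lemma 3.** *Let $J,B\ge1$ be integers, $\varepsilon\in(0,1)$, $Q=\lceil33p/\varepsilon\rceil$ and $0<\delta\le1/(40q)$. Suppose that a program's coefficients, and the values in all its $\delta$-runs on inputs in $[-J-Q,J+Q]^p$, lie in $[-B,B]$.*

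*Then there are positive integers $h_0,\Delta$ and a profile with $O(K\log(KB/\delta))$ candidates and $\mathrm{poly}(K,B,1/\delta,1/\varepsilon)$ voters with the following property. For every threshold and every integer $\nu\in[0,J\Delta]$, the proactive game with deadline $\sigma-h_0+\nu$ can be coupled with a random $\xi\in\mathbb R^p$ such that:*

1. *$\sum_l\xi_l=\nu/\Delta$.*
2. *For each $l$, the law of $\xi$ is invariant under exchanging $\xi_{2l-1}$ and $\xi_{2l}$.*
3. *With probability at least $1-\varepsilon$, we have $|\xi_{2l-1}-\xi_{2l}|\ge1/Q$ for all $l$, and there is a $\delta$-run on $\xi$ whose selected finalist, if there is one, wins the game.*

*The construction takes time $\mathrm{poly}(K,\log(B/(\delta\varepsilon)))$ in high-multiplicity form.*

The sum of the inputs reveals the deadline, and their differences supply fair coins.

### 4.3 The converse and the complexity of control

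A succinctly described game may last exponentially many rounds, so it might compute more than a small circuit can. The next theorem rules this out.

**Theorem 4.** *For either voter type, given a high-multiplicity profile, $\sigma$, $\tau$ and $\varepsilon$, one can sample from a distribution within total variation distance $\varepsilon$ of $\Pi(\tau)$ in time polynomial in the input length and $1/\varepsilon$.*

Theorems 3 and 4 answer our question. Up to polynomial changes in description size and inverse-polynomial error, proactive profiles along arithmetic progressions of deadlines realize exactly the same families of lotteries as randomized circuits.

**Theorem 5.** *For high-multiplicity profiles, Deadline Control is in promise-BPP with lazy voters. With proactive voters it is promise-MA-complete, even for $\sigma=n$. If voters are listed individually, it is in promise-BPP for both types.*

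## 5 Discussion

Lazy and proactive voters are equally sure to reach agreement, but they give very different powers to the chair. With lazy voters she chooses among at most $m$ lotteries. With proactive voters she may have exponentially many, and finding a favourable one is NP-hard for succinct profiles. This supports the choice of lazy voting bots by Bannikova et al., which they based on the number of ballot changes.

Our constructions are worst-case and use large electorates. They do not conflict with the simulations of Bannikova et al., which have at most 30 voters and assess outcomes by the worst winner observed.

**Future Work.** We do not know the largest possible number of reversals with $m$ candidates, or whether the exponent $1/3$ after Theorem 2 can be improved with logarithmically many candidates. It would also be interesting to know how much of this behaviour survives under single-peaked preferences.

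## Appendix A: Proofs of Theorems and Lemmata

### Proof of Lemma 1

The first sentence of (1) holds initially. Assume that it holds at the start of a round.

A voter of a safe candidate keeps her favourite alive by staying. Any other ballot kills that candidate or lowers its score, so she does not volunteer.

For any other voter, moving to an alive candidate $c$ leaves exactly the safe candidates and $c$ alive. Every other action leaves exactly the safe candidates alive. So the best candidate she can keep alive is $y$. If $y$ is critical, only moving to $y$ achieves this. If $y$ is safe, every action achieves it, and only moving to $y$ raises its score. This proves (2).

The bar rises by one per round, which gives the changes of life in (3). If no candidate is safe, everyone volunteers, so there is a recipient and it stays alive. Finally, the mover's old ballot is dead after the round and the alive set does not grow. Hence the first sentence of (1) is preserved. ∎

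### Proof of Theorem 1

Let $\tau>\tau'$ have the same initial alive set, which we may assume has at least two members. Under $\tau$, each member starts with life at least $1+\tau-\tau'$. Hence none is critical in the first $\tau-\tau'$ rounds, and by Lemma 1 these rounds are idle. The state reached is the initial state for $\tau'$.

The initial alive sets are nonempty and grow with the deadline, so there are at most $m$ of them. ∎

### Proof of Lemma 2

Let $p_c(i)$ be the $\mu$-probability of the rankings whose first alive candidate at the start of round $i$ is $c$. Let $p'_c(i)$ be the conditional probability, given the past, that $c$ is the recipient in round $i$. Set both to zero after the game ends.

Candidate $c$ is the first alive member of $\rho$ in round $i$ exactly when $NA_\rho(c)<i\le NT_c$. By Lemma 1, for the integers $Nu$ under consideration,
$$N\bigl(\ell_c(u)-L_c(u)\bigr)=\sum_{i\le Nu}\bigl(\mathbf 1[c\text{ is the recipient in round }i]-p'_c(i)\bigr)+\sum_{i\le Nu}\bigl(p'_c(i)-p_c(i)\bigr).$$
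The first sum is a martingale whose increments have conditional variance at most $1/4$. By Doob's $L^2$ inequality, its maximum absolute value over $R$ rounds has expectation at most $\sqrt R$.

In a round without critical candidates, the volunteers are the free voters. They differ in at most $E+R$ voters from the union of the original blocs whose ballots are now dead. That union has at least $H$ members, and a fraction exactly $p_c(i)$ of them have $c$ as their favourite alive candidate. Hence $|p'_c(i)-p_c(i)|\le(E+R)/H$.

A critical candidate has at least $H$ voters. They all volunteer, and it dies if one of them is picked. So each candidate is critical for at most $n/H$ rounds in expectation. Such rounds contribute at most $mn/H$ in expectation to $\sum_i|p'_c(i)-p_c(i)|$.

Summing over $c$ and applying Markov's inequality gives (2). Both $\ell_c$ and $L_c$ are linear between consecutive rounds, so the estimate extends to real times.

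For the last claim, $L_c(u^*+\gamma/\kappa)\le-\gamma$, whereas life is positive before death. Thus $T_c\le u^*+\gamma/\kappa$. Then $L_c(T_c)\le\gamma$ gives $T_c\ge u^*-\gamma/\kappa$. ∎

### Proof of Theorem 2

**The profile.** Let $k=m-3$. The candidates are $z,a,b,c_1,\dots,c_k$. Let $M\ge m$ be a multiple of $2^{k+1}$, and put $N=M^2$ and $H=6M^3$. Define
$$\lambda_z=0,\qquad\lambda_{c_i}=\lambda_i=1-2^{-i},\qquad\lambda_a=2,\qquad\lambda_b=3+2^{-k-1},$$
and $\lambda_0=0$. For each candidate $c$ there are $H$ voters who rank $c$ first and order the others as follows.

| Proportion | Order, with $c$ deleted |
|---|---|
| $1/2$ | $c_1\succ\dots\succ c_k\succ a\succ b\succ z$ |
| $1/6$ | $a\succ b\succ c_1\succ\dots\succ c_k\succ z$ |
| $1/3$ | $b\succ a\succ c_1\succ\dots\succ c_k\succ z$ |

Another $\lambda_cN$ voters rank $c$ first and follow the second row. There are at most $2mN$ of these extra voters in total.

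Clearly $b$ is the Plurality winner. Among the first $mH$ voters, $a$ ties with each $c_i$, and the extra voters break the tie in favour of $a$. Among the same $mH$ voters, $a$ beats $b$ by at least $H/3>\lambda_bN$. Only $H<n/2$ voters prefer $z$ to $a$. So $a$ is the Condorcet winner.

**The deadlines.** For $0\le j\le2^k$ put $x=1-j2^{-k}$ and $\tau_j=\sigma-H-1-xN$. This is nonnegative because $\sigma>3H/2$. Candidate $c$ starts with life $(\lambda_c-x)N$. In particular $z$ is dead, and for $x<1/2$ all other candidates are alive.

The initial state is $(\mu,H,2mN)$-regular, with $\mu$ given by the table. Apply Lemma 2 with $R=6N$ and $\gamma=2^{-k}/(4m)$. The bound (2) is $O(m^32^k/M)$, so some $M=O(m^32^k/\varepsilon)$ makes it at most $\varepsilon$. This gives the stated $n$.

Assume the good event, and shift the clock so that the game starts at time $x$. No candidate $c$ that is alive at the start can die before time $\lambda_c$. In particular, $a$ and $b$ are alive at time $3/2$.

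**Folding.** Let $Y_0=x$. Let $Y_i$ be the maximum of $x$ and the death times of those among $c_1,\dots,c_i$ that were alive at the start. Then $Y_i\ge\lambda_i$.

If $c_i$ is alive at the start, then for $u\le3/2$,
$$L_{c_i}(u)=\lambda_i-u+\tfrac12(u-Y_{i-1})^+ .$$
This has slope at most $-1/2$, and its zero is
$$\lambda_i+(\lambda_i-Y_{i-1})^+\le2\lambda_i-\lambda_{i-1}=1 .$$
By Lemma 2,
$$|Y_i-\varphi_i(Y_{i-1})|\le2\gamma,\qquad\text{where }\varphi_i(y)=\lambda_i+|y-\lambda_i|.$$
If $c_i$ is dead at the start, the same holds because $Y_i=Y_{i-1}\ge x\ge\lambda_i$.

Each $\varphi_i$ is 1-Lipschitz and maps $[\lambda_{i-1},1]$ onto $[\lambda_i,1]$. It sends each multiple of $2^{-k}$ to a multiple of the same parity. Therefore $Y_k$ is within $2k\gamma$ of $1$ for even $j$, and within $2k\gamma$ of $1-2^{-k}$ for odd $j$.

**The winner.** After time $3/2$ only $a$ and $b$ remain. Until one of them dies,
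$$L_a(u)=2-u+\frac{u-x}6+\frac{u-Y_k}2,\qquad L_b(u)=\lambda_b-u+\frac{u-x}3 .$$
The second expression is at most $-1/2$ at $u=6$, so the game ends before then. Moreover,
$$2L_a(u)-L_b(u)=1-2^{-k-1}-Y_k .$$
Since $(2k+3)\gamma<2^{-k-1}$, the quantity $2\ell_a(u)-\ell_b(u)$ is positive at the end of the game if $j$ is odd, and negative if $j$ is even. The winner is $a$ in the first case and $b$ in the second. ∎

### Proof of Lemma 3

The value of a register will be the lateness of a candidate's death. Most free voters pass through all the gates in turn and amplify weak signals, which small groups of voters carry from one gate to another. Between gates, the large group is split three ways, which damps its own lateness.

Put
$$Z=3K,\qquad G=2KBZ,\qquad W=GZ+Z+1,$$
$$D=\lceil\log_2(4BG^3/\delta)\rceil,\qquad\eta=\frac{\delta}{10G^3},\qquad\gamma=\frac\eta W .$$

**Step 1: candidates and rankings.** There is a candidate $c_j$ for every register. For every gate $j$ there are also candidates $a_j$, $b_j$ and $d_{j,i,l}$, for $1\le i\le3$ and $1\le l\le D$. Call all these *working* candidates, and let $X$ consist of them and the finalists. There are two further candidates, $g$ and $z$.

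Define the following weighted lists of working candidates.

- Three *carriers*, each of weight $GZ/3$. Carrier $i$ is the concatenation, over $j=p+1,\dots,K$, of $(d_{j,i,1},\dots,d_{j,i,D},a_j,b_j,c_j)$.
- A *wire* $(c_i,b_j)$ of weight $\alpha_{ij}Z/G$ if $\alpha_{ij}>0$, and a wire $(c_i,a_j)$ of weight $|\alpha_{ij}|Z/G^2$ if $\alpha_{ij}<0$.
- An *output list* $(c_{o(f)})$ of weight $1/2$ for each finalist $f$.
- A *padding list* $(c)$ for each $c$ of the form $a_j$, $b_j$ or $c_j$. It brings the total weight of the non-carrier lists containing $c$ to $1$.
- An empty list, which brings the total weight of all non-carrier lists to $Z+1$.

The wires containing a given candidate weigh at most $KBZ/G=1/2$ in total. So all weights are nonnegative, and the padding list of an input weighs at least $1/2$. The weights sum to $W$.

Extend each list to a ranking of $X$ by appending the finalists and then the remaining working candidates. In the output list of $f$, put $f$ first among the finalists. Split every other list into $q$ equal parts, one for each choice of first finalist.

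Dividing the weights by $W$ gives a distribution $\mu$. Each finalist is the first finalist with probability $1/q$. For a working candidate $c$, write $\rho\ni c$ if $c$ is on the list from which $\rho$ was obtained, and put $P_c=\sum_{\rho\ni c}\mu(\rho)$.

**Step 2: the timetable.** Arrange the working candidates in layers. The first layer is $\{c_1,\dots,c_p\}$. Then, for each gate $j$ in turn, come the $D$ layers $\{d_{j,1,l},d_{j,2,l},d_{j,3,l}\}$, the layer $\{a_j\}$ and the layer $\{b_j,c_j\}$.

Let $\bar T_c$ be $10B$ times the index of the layer of $c$, and let $U=10B+\max_c\bar T_c$. For $\rho\ni c$, let $\bar A_\rho(c)$ be the value of $\bar T$ at the predecessor of $c$ on the list, or $0$ if there is none. Define
$$\lambda_{c_j}=(1-1/W)\,\bar T_{c_j},\qquad\lambda_f=U+\frac{\bar T_{c_{o(f)}}}{2W}\quad(f\in F).$$
For every other working candidate define
$$\lambda_c=(1-P_c)\bar T_c+\sum_{\rho\ni c}\mu(\rho)\bar A_\rho(c)-\zeta_c,$$
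where $\zeta_{b_j}=Z\beta_j/(GW)$ and $\zeta_c=0$ otherwise. All the $\lambda_c$ lie in $[1/W,2U]$.

**Step 3: the voters.** Let $N\ge U$ be a multiple of $2G^2W$, and let $H$ be a multiple of $2qG^2W(2W-p)$. These conditions make all counts below integers. We take $N$ large and then $H$ much larger, as specified in Steps 4 and 5. Put
$$\Delta=N(1-1/W),\qquad h_0=H-pN^2 .$$

For each $c\in X$, take $H$ voters who rank $c$ first, the rest of $X$ according to $\mu$, and $g,z$ last. Add copies of these voters or delete some, so that the score of $c$ is $H-1+\lambda_cN$. If $c$ is an input, reduce this score by a further $N^2$.

Next take $H+H_0$ voters who rank $X$ according to $\mu$, where $H_0=pH/(2W-p)$. For each input $c_l$, choose $H_0/p=(H+H_0)/(2W)$ of those whose list is the padding list $(c_l)$. The $H_0$ chosen voters rank $z$ first and $g$ last. The other $H$ rank $g$ first and $z$ last.

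For large $H$ we have $2H\le n\le2mH$. In particular, all our deadlines are positive.

**Step 4: the opening.** Put $M=pN^2+\nu$. The bar starts at $H-M$, so $z$ is dead for large $H$. Order the voters of $z$ uniformly at random. Let $V_l$ be the number among the first $M$ whose list is $(c_l)$, and put
$$\xi_l=(V_l-N^2)/\Delta .$$
Properties 1 and 2 are immediate.

The vector $V$ is within total variation distance $M^2/H_0$ of a multinomial vector with equal probabilities. Choose $H$ so that this is at most $\varepsilon/3$. Note that $N\ge B\ge J+Q$ and $\Delta\ge N/2$. Under the multinomial law:

- Each $\xi_l$ has mean in $[0,J]$ and variance at most $8$. So $|\xi_l|>J+Q$ with probability at most $8/Q^2$.
- The sum $V_{2l-1}+V_{2l}$ has mean at least $2N^2$ and variance at most $4N^2$. So it is below $N^2$ with probability at most $4/N^2$.
- Given a sum of at least $N^2$, the variable $V_{2l-1}$ is a fair binomial with atoms at most $1/N$. Then $|\xi_{2l-1}-\xi_{2l}|<1/Q$ has probability at most $(N/Q+1)/N\le2/Q$.

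These probabilities total at most $11p/Q\le\varepsilon/3$. Assume that none of these events occurs.

As long as all candidates except $z$ are safe, only the voters of $z$ volunteer, and we let them move in the chosen order. After $M$ such moves the bar is $H$ and $g$ has life $1$. Each $c\in X$ then has life $\lambda_cN$, plus $\Delta\xi_l$ if $c$ is the input $c_l$. These lives are at least $2$. Lives do not increase along this sequence of moves, so nobody is critical during it, and the game does follow it.

Now $g$ is critical. Nobody moves to it, and its voters act exactly as if they were free. We may therefore treat $g$ as dead. The state is $(\mu,H,3mN^2)$-regular, with the original voters of $g$ and $z$ together forming the free bloc. Call this moment time $0$.

**Step 5: the computation.** Apply Lemma 2 with $R=7UN$. Choosing first $N$ and then $H$ polynomially large in $K,B,1/\delta,1/\varepsilon$ makes (2) at most $\varepsilon/3$ and meets the earlier requirements. This gives the stated size and running time. Assume the good event of Lemma 2.

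All finalists are alive at time $U$, since $\lambda_f>U$. Until then, only rankings $\rho\ni c$ contribute to $L_c$ for a working candidate $c$. Its slope is therefore at most $-(1-P_c)\le-1/W$. So $T_c$ is within $\eta$ of any zero of $L_c$ in $[0,U-\eta]$.

Put $e_c=T_c-\bar T_c$ and $y_j=e_{c_j}$. We show that $|e_c|\le2B$ and that $y$ is a $\delta$-run on $\xi$. The induction goes along the layers, with $b_j$ before $c_j$. Every initial part of a $\delta$-run extends to a full one, so the values $y_i$ already obtained satisfy $|y_i|\le B$. We write $\pm\eta$ for an error of absolute value at most $\eta$.

*Inputs.* Here $L_{c_l}(u)=(1-1/W)(\bar T_{c_l}+\xi_l-u)$. Hence $y_l=\xi_l\pm\eta$.

*The candidates $d_{j,i,l}$, $a_j$ and $b_j$.* Layers are $10B$ apart. So for such a candidate $c$ and $\rho\ni c$, the arrival time $A_\rho(c)$ is the death time of its predecessor on the list, or $0$ if there is none. The only exception is $d_{j,i,1}$ with $j>p+1$, where it is $\max(T_{b_{j-1}},T_{c_{j-1}})$. In all cases it is within $2B$ of $\bar A_\rho(c)$. For $\bar T_c-2B\le u\le U$, equation (1) therefore reads
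$$L_c(u)=-(1-P_c)(u-\bar T_c)-\sum_{\rho\ni c}\mu(\rho)\bigl(A_\rho(c)-\bar A_\rho(c)\bigr)-\zeta_c .\tag{3}$$

For $c=d_{j,i,l}$ we have $P_c<1/3$. So (3) gives $|e_c|\le\frac12|A_\rho(c)-\bar A_\rho(c)|+\eta\le2B$. Let $\bar e$ be the average of $e_{d_{j,i,D}}$ over $i=1,2,3$. Iterating gives
$$|\bar e|\le2^{1-D}B+2\eta,\qquad\text{hence}\qquad G^3|\bar e|\le\delta/2+2G^3\eta .$$

For $a_j$ and $b_j$ we have $1-P_c=Z/W$, and (3) gives
$$e_{a_j}=-G\bar e-\frac1{G^2}\sum_{i:\,\alpha_{ij}<0}|\alpha_{ij}|\,y_i\pm\eta,$$
$$e_{b_j}=-Ge_{a_j}-\frac1G\Bigl(\beta_j+\sum_{i:\,\alpha_{ij}>0}\alpha_{ij}y_i\Bigr)\pm\eta .$$
By the choice of $G$, both zeros and both death times are within $2B$ of $\bar T_c$, so the use of (3) is justified. Combining the two equations,
$$-Ge_{b_j}=\beta_j+\sum_{i<j}\alpha_{ij}y_i-G^3\bar e\pm(G^2+G)\eta .\tag{4}$$

*The gate candidate $c_j$.* Every non-carrier list containing $c_j$ begins with it, and the carriers arrive at time $T_{b_j}$. Hence
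$$L_{c_j}(u)=\frac ZW\Bigl((G+1)(\bar T_{c_j}-u)+G\,(u-T_{b_j})^+\Bigr).$$
The zero is $\bar T_{c_j}+(-Ge_{b_j})^+$. By (4) and the bound on exact gate values, it is at most $\bar T_{c_j}+B+\delta$. Thus $y_j$ differs from $(\beta_j+\sum_i\alpha_{ij}y_i)^+$ by at most
$$\delta/2+(2G^3+G^2+G+1)\eta\le\delta .$$
This completes the induction.

**Step 6: the finalists.** Put $w=1/(2W)$, so that $\gamma\le w\delta/5$. All working candidates are dead by time $U$. From then until the first finalist dies,
$$L_f(u)=\Phi(u)-w\,y_{o(f)},$$
where $\Phi$ does not depend on $f$ and has slope $-(1-1/q)\le-1/2$. Since $L_f(U)\le2U$, the first finalist dies at some time $u_1\le6U$.

Suppose that the run selects $f^*$. Then $\ell_{f^*}(u_1)\ge w/2-2\gamma>w/4$, so $f^*$ survives for more than $w/4$ further units of time. A finalist that dies at $u_1$ has $L_f(u_1)\le\gamma$. Hence every $f\ne f^*$ has $L_f(u_1)\le6\delta w+\gamma$.

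While $f^*$ is alive, the rankings whose first finalist is $f^*$ contribute nothing to $L_f$, so its slope is at most $-1/q$. Thus every $f\ne f^*$ dies within further time
$$q(6\delta w+2\gamma)\le7q\delta w<w/4 .$$
This is before time $7U$, and so $f^*$ wins. The total failure probability is at most $\varepsilon$. ∎

### Proof of Theorem 3

Put $p=2r$ and $J=2^k$. Let $Q$ be as in Lemma 3, and let $\delta=1/(100S(J+Q))$.

For an integer affine form $x$ in the registers, write
$$\langle x\rangle=(3x-1)^+-(3x-2)^+ .$$
This is the difference of two new gates, so it is again an integer affine form. In every $\delta$-run it lies in $[-2\delta,1+2\delta]$. It is within $2\delta$ of $0$ if $x\le1/3$, and within $2\delta$ of $1$ if $x\ge2/3$.

The program computes the following.

- With $\theta=y_1+\dots+y_p$, it computes for $i=k-1,\dots,0$
$$x_i=\Bigl\langle\theta-\sum_{i'>i}2^{i'}x_{i'}-2^i+1\Bigr\rangle .$$
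- The circuit's input bits are $\langle x_i\rangle$, and its random bits are $\langle Q(y_{2l-1}-y_{2l})\rangle$.
- A NAND gate with arguments $x,x'$ is $\langle2-x-x'\rangle$.
- The output gate of $f$ is $(1-x_f)^+$, where $x_f$ is the circuit's output for $f$.

There are $K=O(S)$ registers, and the hypothesis of Lemma 3 holds with $B=O((J+Q)^2)$. The lemma gives a profile of the stated size. Take $\nu=j\Delta$.

Let $\omega_l=1$ if $\xi_{2l-1}>\xi_{2l}$ and $\omega_l=0$ if $\xi_{2l-1}<\xi_{2l}$, with ties broken by independent fair coins. By property 2, $\omega$ is uniform.

Consider the run given by property 3. By downward induction, the argument defining $x_i$ is within $(p+2J)\delta<1/3$ of the integer $(j\bmod2^{i+1})-2^i+1$. This integer is positive exactly when binary digit $i$ of $j$ is $1$. So $x_i$ is within $2\delta$ of that digit.

Since $2Q\delta<1/3$, the random bits are within $2\delta$ of the $\omega_l$. Each NAND gate is then within $2\delta$ of its correct value. So the output gate of the finalist chosen by the circuit on $(j,\omega)$ is within $3\delta$ of $0$, and the other output gates are within $3\delta$ of $1$. The run selects that finalist, which therefore wins with probability at least $1-\varepsilon$. ∎

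### Proof of Theorem 4

Rounds with a negative bar are idle, so assume $\tau\le\sigma$. Store the number of voters with each ranking and each ballot.

Divide the game into *stretches* during which the sets of safe and critical candidates are constant. Lives never increase, so there are at most $2m$ stretches. We simulate each stretch as a whole.

**At least two critical candidates.** The stretch has one round, which we simulate directly.

**Exactly one critical candidate $c$.** Let $g$ be the number of free voters whose favourite alive candidate is $c$. Let $v+1$ be the least life of a safe candidate.

With lazy voters, exactly these $g$ voters volunteer. So $c$ receives $\min(g,v)$ consecutive votes. If $g<v$, an idle round then kills it.

With proactive voters, the volunteers are the free voters and the voters of $c$. Their number $w$ does not change while $c$ is the recipient. If $w=0$, an idle round kills $c$. Otherwise draw $I$ with
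$$\Pr(I\ge j)=\prod_{i<j}\frac{g-i}w,\qquad\text{that is,}\qquad\Pr(I=j)=\frac{g!\,(w-g+j)}{(g-j)!\,w^{j+1}}\quad(0\le j\le g).$$
Then $c$ receives $\min(I,v)$ votes. If $I<v$, the next mover is uniform among the volunteers who would not move to $c$, and $c$ dies.

For both types, the voters who move to $c$ form a uniformly random subset, of the given size, of the $g$ voters. Its composition is obtained by successive hypergeometric draws.

**No critical candidate.** With lazy voters, skip ahead until some candidate is critical.

With proactive voters, the free voters move in uniformly random order until some candidate is critical or they have all moved. Any remaining rounds of the stretch are idle. The number of moves not received by a given candidate is monotone along this order. So bisection finds the end of the stretch in $O(\log n)$ steps. In each step we draw the composition of the first half of the current segment, given the composition of the whole segment. These are again hypergeometric draws.

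**The draws.** There are polynomially many draws. Each is from a log-concave distribution $\pi$ on an interval of integers in $[0,n]$, and it suffices to sample it with inverse-polynomial error $\varepsilon'$.

Ratios of consecutive probabilities are explicit rationals, so bisection finds a mode. The probabilities are products and quotients of factorials and powers. They can be computed to relative error $\varepsilon'$ in time $\mathrm{poly}(\log n,1/\varepsilon')$, using Stirling's formula for large factorials.

We now use the partition of Birgé (1987). On each side of the mode, cut the support into blocks, where the block starting at distance $d\ge1$ has length $\lceil\varepsilon'd\rceil$. There are $O(\log n/\varepsilon')$ blocks. Replace each probability by the smallest one in its block.

On one side, let $d_1<d_2<\cdots$ be the starting distances, and index $\pi$ by distance from the mode. The mass lost is at most
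$$\sum_i\varepsilon'd_i\bigl(\pi(d_i)-\pi(d_{i+1})\bigr)\le\varepsilon'\sum_{d\ge1}\pi(d).$$
Drawing a block, or the mode, according to the modified masses and then a uniform point in it therefore has error $O(\varepsilon')$. ∎

### Proof of Theorem 5

**Upper bounds.** By Theorem 4 and repetition, the winning probability for a given deadline can be estimated within $1/10$, with exponentially small failure probability. The deadline is therefore a promise-MA witness.

With lazy voters, Theorem 1 leaves at most $m$ feasible deadlines to test, one from each of its intervals that meets the given one. The endpoints are determined by the numbers $\sigma-s_c$. With individually listed voters there are at most $n+1$ deadlines to test, since all $\tau\ge\sigma$ are equivalent.

**Hardness.** Take an instance of a promise-MA problem with witnesses of $k$ bits. Reduce the verifier's error below $2^{-k}/10$ by repetition, and write the verifier as a circuit with random bits $\omega$. In a yes-instance, some witness is accepted with probability at least $0.9$. In a no-instance, by a union bound, with probability at least $0.9$ over $\omega$ no witness is accepted.

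Use the program from the proof of Theorem 3, with $\varepsilon=0.1$ and $F=\{f_0,f_1\}$. Let $x_{\rm acc}$ be its acceptance bit. We must also handle deadlines that do not encode an integer, so we change the output gates. Put
$$\pi_i=x_i-(2x_i-1)^+ ,$$
which in every $\delta$-run is within $\delta$ of $\min(x_i,1-x_i)$, and so is at least $-3\delta$. Let the output gate of $f_0$ be the constant $1$. Let the output gate of $f_1$ be
$$\Bigl(2-2x_{\rm acc}+6\sum_i\pi_i\Bigr)^+ .$$
Apply Lemma 3. The instance of Deadline Control has $\sigma=n$, candidate $f_1$, and the deadlines $\sigma-h_0+\nu$ for $0\le\nu\le J\Delta$. It is computable in polynomial time. Since $k\le S$ and $\delta=1/(100S(J+Q))$, the accumulated errors in the output gates below are less than $0.1$.

In a yes-instance, take $\nu=j\Delta$ for a good witness $j$. With probability at least $0.8$, property 3 holds and the verifier accepts $(j,\omega)$. Then $|\pi_i|\le3\delta$ for all $i$, and the output of $f_1$ is at most $0.1$. So $f_1$ is selected and wins.

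In a no-instance, fix any $\nu$. With probability at least $0.8$, property 3 holds and no witness is accepted with $\omega$. There are then two cases.

- Some $x_i$ lies in $(1/3,2/3)$. Then $\pi_i\ge1/3-\delta$.
- No $x_i$ lies there. Then every $\langle x_i\rangle$ is within $2\delta$ of a bit, so the program evaluates the verifier on some witness and $\omega$. Hence $x_{\rm acc}\le2\delta$.

In both cases the output of $f_1$ is at least $1.9$, so $f_0$ is selected and wins. Thus $f_1$ wins with probability at most $0.2$ under every deadline in the interval. ∎
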